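\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\let\P\relax
\DeclareMathOperator{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\sf #1}\ }

\title{On the Exact Independence of\\ Quantile and Dispersion Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A quantile estimator and a dispersion estimator computed from one iid sample can be asymptotically independent. We ask when they are independent at a fixed sample size, assuming neither a density nor any moment. A sample quantile is independent of the sample variance, or of the sample mean absolute deviation, in exactly three cases: the minimum of an exponential or geometric sample, the mirror image of this, and the median of an odd number of fair coin tosses. Among continuous distributions only the exponential cases remain, and the same holds for the median absolute deviation and for all absolute central sample moments. The sample median of three or more observations is never independent of the median absolute deviation, unless the latter vanishes almost surely. Finally, for three or more observations, the sample mean plus a nonzero multiple of the sample standard deviation is never independent of an absolute central sample moment.

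\bigskip
\noindent\emph{2020 AMS classification}: 62E10; 62G30; 62H20
\end{abstract}

\section{Introduction and Notation}

The sample mean and the sample variance of an iid sample are independent only under a normal distribution. This is due to Geary \cite{Geary36}, and holds without moment conditions \cite{Kawata49}. For positive continuous densities it extends to many other measures of dispersion, by an integral equation of Anosov \cite{Anosov64}; see \cite[Chapter 4]{Kagan73} and \cite{Hu21}. Here we replace the sample mean by a quantile estimator.

The question comes from Br\"autigam and Kratz \cite{BK19}, who obtain the joint normal limit of two quantile estimators with three dispersion estimators. They note that, up to its sign, the limiting correlation is unaffected by applying smooth functions with nonzero derivative to the estimators. When it is zero, as for the median of a symmetric distribution, all these functions are therefore asymptotically uncorrelated at once. An earlier instance is Falk's theorem \cite{Falk97} on the asymptotic independence of the sample median and the median absolute deviation. Can this independence already hold in a finite sample, and for which distributions?

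The closest results we know characterize the exponential and geometric distributions. Ferguson \cite{Ferguson64} and Crawford \cite{Crawford66} treat the minimum and the difference of two observations. Tanis \cite{Tanis64} pairs the minimum with the total excess over it. Srivastava \cite{Srivastava86} considers this pair, as well as the minimum and the range, for discrete distributions. Rossberg \cite{Rossberg72} pairs an order statistic with a linear form in the spacings above it. See \cite{Galambos78} for a survey, and \cite{James79} for the stronger hypothesis of independence from the whole shape of the sample. Our results on the minimum continue this line of work. The main new cases are the interior quantiles, where the dispersion estimator involves observations on both sides of the quantile, the median absolute deviation, and the location-scale quantile estimator.

Section~\ref{sec:results} states and discusses the results. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

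\subsection*{Notation}

Let $X_1,\dots,X_n$, $n\ge2$, be iid copies of a random variable $X$, \emph{always assumed non-degenerate}. We write $F$ for its cdf and for its law, $\bar F=1-F$, and $X_{(1)}\le\dots\le X_{(n)}$ for the ordered sample. The sample mean is $\bar X_n$. The median $\hat\nu_n=\operatorname{med}_iX_i$ is the middle value, or the average of the two middle values. The dispersion estimators of \cite{BK19} are the sample variance, the sample MAD and the sample MedianAD:
\[
\hat\sigma_n^2=\frac1{n-1}\sum_{i=1}^n(X_i-\bar X_n)^2,\qquad
\hat\theta_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|,\qquad
\hat\xi_n=\operatorname{med}_i|X_i-\hat\nu_n|.
\]
The quantile estimators are the sample quantile and the location-scale quantile estimator,
\[
q_n(p)=X_{(k)}\ \text{ with }k=\lceil np\rceil,\qquad\qquad Q_c=\bar X_n+c\,\hat\sigma_n .
\]
In \cite{BK19}, $c$ is the $p$-quantile of the standardised distribution. We allow any real $c$.

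Following \cite{Hu21}, we call $D=D(X_1,\dots,X_n)$ a \emph{definite} estimator if $D$ is symmetric and continuous, $D(ax+b\one)=aD(x)$ for $a>0$ and $b\in\R$, and $D(x)>0$ unless all coordinates of $x$ agree. Here $\one=(1,\dots,1)$. Examples are $\hat\sigma_n$, $\hat\theta_n$, the $r$-th root of the $r$-th absolute central sample moment, the range and Gini's mean difference. Taking a root does not affect independence. For $n\ge3$, $\hat\xi_n$ is not definite.

The words \emph{exponential} and \emph{geometric} include arbitrary shifts and positive scale factors.

\section{Exact Independence of Quantile and Dispersion Estimators for iid rv's}\label{sec:results}

In every statement, independence is assumed for a single sample size and a single quantile estimator.

\subsection{Historical Estimation}

For continuous distributions the answer is the same for all definite estimators.

\begin{theorem}\label{th:cont}
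Let $F$ be continuous and $D$ definite. Then $X_{(k)}$ and $D$ are independent if and only if $k=1$ and $X$ is exponential, or $k=n$ and $-X$ is exponential.
\end{theorem}

Once atoms are allowed, an interior quantile can occur. For the variance and the MAD the complete list is as follows.

\begin{theorem}\label{th:all}
Let $F$ be arbitrary, and let $D$ be $\hat\sigma_n$ or $\hat\theta_n$. Then $X_{(k)}$ and $D$ are independent if and only if one of the following holds:
\begin{itemize}
\item[(i)] $k=1$ and $X$ is exponential or geometric;
\item[(ii)] $k=n$ and $-X$ is exponential or geometric;
\item[(iii)] $n=2k-1$ and $X$ takes two values, each with probability $1/2$.
\end{itemize}
\end{theorem}

The MedianAD can be small while almost half of the sample is far from the median, and it needs different arguments.

\begin{theorem}\label{th:medad}
Let $n\ge3$.
\begin{itemize}
\item[(a)] Let $F$ be continuous. Then $X_{(k)}$ and $\hat\xi_n$ are independent if and only if $k=1$ and $X$ is exponential, or $k=n$ and $-X$ is exponential.
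\item[(b)] Let $F$ be arbitrary and $1<k<n$. If $n\ge6$ is even, assume also $2<k<n-1$. Then $X_{(k)}$ and $\hat\xi_n$ are independent if and only if $\hat\xi_n=0$ almost surely, that is, $n$ is odd and $X$ takes only two values.
\end{itemize}
\end{theorem}

Part (b) covers $q_n(1/2)$ for every $n\ge3$. Apart from this degenerate case, the independence in Falk's theorem is thus never exact.

\subsection{Location-Scale Quantile}

For $c=0$ we have the classical problem recalled in the introduction. Every other value of $c$ is covered by the next result.

\begin{theorem}\label{th:ls}
Let $F$ be arbitrary, $D$ definite and $c\neq0$. Then $Q_c$ and $D$ are independent if and only if $n=2$, $|c|=1/\sqrt2$, and $-\sgn(c)X$ is exponential or geometric.
\end{theorem}

In the exceptional case $Q_c$ is simply the minimum or the maximum of the two observations.

\subsection{Discussion}

\paragraph{Remarks -} Two statistics are independent as soon as all bounded, smooth, strictly increasing functions of them are uncorrelated, since such functions approximate indicators of half-lines. So, for $F$ continuous, $1<k<n$ and each of the three dispersion estimators, some pair of such functions of the two estimators has nonzero correlation. This holds even when all the limiting correlations in \cite{BK19} vanish.

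\paragraph{Conditions on the underlying distribution -} No density or moment is assumed, and singular continuous laws are included. Two matters are not settled here. One is the pair $(Q_c,\hat\xi_n)$. The other is the pair $(X_{(k)},\hat\xi_n)$ when $F$ has atoms and $k$ is one of the outermost ranks excluded from Theorem~\ref{th:medad}(b).

\paragraph{Methods -} For definite estimators we condition on a small value of the dispersion. This idea is classical in Anosov's approach, where a continuous density is given. Here the density has to be derived, and the contradiction for interior ranks comes from the two endpoints of the support. For the MedianAD we compare its exponential tail rate with the rate it has when the quantile is large. The ranks which escape this comparison are handled by small dispersions again, and for the minimum uniqueness follows from the location of the zeros of a Meixner polynomial. For $Q_c$, the function $-\log\bar F$ is almost subharmonic for a random walk with negative drift, and a maximum principle bounds the support.

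\section{Examples}\label{sec:examples}

\subsection{Independence at Small Dispersion}

Let $f(x)=\frac12\sin x$ on $[0,\pi]$, so that $f^2=F\bar F$, and let $n$ be odd. The median has density proportional to $f^n$. This is also its limiting density given $D\le t$, as $t\to0$, for any definite $D$. The first-order condition at small dispersion therefore does not suffice to prove Theorem~\ref{th:cont}.

For the logistic distribution and $n=3$,
\[
\P(\hat\xi_3>t\mid X_{(2)}=x)=\frac{F(x-t)\bar F(x+t)}{F(x)\bar F(x)}=e^{-t}\,\frac{1+\cosh x}{\cosh t+\cosh x}.
\]
The slope at $t=0$ does not depend on $x$. But the tail is of order $e^{-2t}$ for fixed $x$, and tends to $e^{-t}$ as $x\to\infty$. This mismatch is the mechanism behind Theorem~\ref{th:medad}(b).

\subsection{The Impact of the Dispersion Estimator for Discrete Distributions}

Theorem~\ref{th:all} does not extend to all definite estimators. Let $n=3$ and let $X$ take the values $0,1,2$ with probabilities proportional to $1,\sqrt2,1$. The joint probabilities of the median and the range, multiplied by $(2+\sqrt2)^3$, are
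\begin{center}
\begin{tabular}{lccc}\toprule
&median $0$&median $1$&median $2$\\\midrule
range $0$&$1$&$2\sqrt2$&$1$\\
range $1$&$3\sqrt2$&$12$&$3\sqrt2$\\
range $2$&$3$&$6\sqrt2$&$3$\\\bottomrule
\end{tabular}
\end{center}
The rows are proportional, so the median and the range are independent.

\section{Conclusion}\label{sec:conclusion}

Geary's theorem singles out one continuous family in which the sample mean is independent of the estimated dispersion. We have shown that there is no such family for an interior sample quantile, with any of the three dispersion estimators. For $n\ge3$ and $c\ne0$ there is none for the location-scale quantile estimator either, with the variance or the MAD. In these cases, an estimated Value-at-Risk and a volatility estimate taken from the same iid data are always dependent.

\appendix
\section*{APPENDIX}

\section{Notation and Facts used in the Proofs}

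We write $G$ for the cdf of the dispersion estimator under study, $\bar G=1-G$, and $J$ for the support of $F$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of the running variables. Replacing $X$ by $-X$ changes $k$ to $n+1-k$, $c$ to $-c$, and $D(x)$ to $D(-x)$, which is again definite. We call this \emph{reflection}.

\step{Sufficiency.} Let $X$ be exponential or geometric and $x\in J$. Given $X_{(1)}\ge x$, the sample is distributed as a translate of the original one. Hence $X_{(1)}$ is independent of every translation invariant statistic. In case (iii) of Theorem~\ref{th:all}, exchanging the two values preserves $D$ and the law of the sample, and it switches the median. So the median is uniform given $D$. Only necessity remains to be proved.

\step{Small values.} By compactness, a definite $D$ lies between two positive multiples of the range. Put $\Sigma_j(t)=\sum_IF(I)^j$, the sum running over the cells $I=(it,(i+1)t]$, $i\in\mathbb Z$. H\"older's inequality, applied to the cells meeting a bounded interval of positive mass, gives $\Sigma_n(t)\gtrsim t^{n-1}$ for $t\le1$. Thus, for definite $D$ and some $C_1>0$,
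\begin{equation}\label{eq:small}
G(C_1t)\ge\Sigma_n(t),\qquad G(t)\gtrsim\min(t,1)^{n-1}.
\end{equation}

\step{Conditioning.} Let $F$ be continuous, $k<n$, $x\in J$ and $\bar F(x)>0$. Under $\P_x$, the sample consists of the point $x$, of $k-1$ draws from $F(\,\cdot\mid X<x)$ and of $n-k$ draws from $F(\,\cdot\mid X>x)$, all independent. If $x=\min J$, the lower points are put at $x$. This is a version of the law of the ordered sample given $X_{(k)}=x$, and it is weakly continuous in $x$. Since $X_{(k)}$ has support $J$, a continuous dispersion estimator independent of $X_{(k)}$ has cdf $G$ under \emph{every} $\P_x$.

\section{Proofs of Section~\ref{sec:results}}

\subsection{Sample Quantile and Definite Estimators}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
By reflection, assume $k<n$.

\step{Step 1: The density.} If $(x,x')$ were a gap between two points of $J$, the range would be at least $x'-x$ under $\P_x$, contrary to \eqref{eq:small}. So $J$ is an interval. Let
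\[
B=\{y\in(-\infty,0)^{k-1}\times(0,\infty)^{n-k}:D(0,y)\le1\}.
\]
This set is bounded and contains an open box with a corner at the origin. By homogeneity its boundary is Lebesgue-null. For $x$ interior to $J$, the identity $\P_x(D\le t)=G(t)$ reads
\begin{equation}\label{eq:basic}
F^{\otimes(n-1)}(x\one+tB)=F(x)^{k-1}\bar F(x)^{n-k}G(t).
\end{equation}
If $F'(x)$ exists in $[0,\infty]$, the left side divided by $t^{n-1}$ tends to $|B|F'(x)^{n-1}$ as $t\to0$. For a finite derivative this follows from the vague convergence of $t^{-1}F(x+t\,\cdot)$ to $F'(x)$ times Lebesgue measure. For an infinite one it follows from the box.

As $F'$ is finite somewhere, $G(t)/t^{n-1}$ has a finite limit, which we write as $|B|a^{n-1}$. Therefore
\begin{equation}\label{eq:ode}
F'=aF^{\alpha}\bar F^{1-\alpha},\qquad\alpha=\frac{k-1}{n-1},
\end{equation}
at every interior point where $F'$ exists in $[0,\infty]$. The inverse of $F$ is differentiable almost everywhere, so these points carry $F$. A singular part would be carried by points of infinite derivative, so there is none. Hence $a>0$, and $F$ has a density $f$ given on $J$ by \eqref{eq:ode}. For $k=1$ this is the exponential law.

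\step{Step 2: The endpoints.} Let $1<k<n$, so that $0<\alpha<1$. Then $u^{-\alpha}(1-u)^{\alpha-1}$ is integrable on $(0,1)$, and $J$ is bounded, say $J=[0,b]$. With $\beta=\alpha/(1-\alpha)$, equation \eqref{eq:ode} gives $f(x)\sim Cx^\beta$ and $f(b-x)\sim C'x^{1/\beta}$ as $x\downarrow0$. Equation \eqref{eq:basic} becomes
\[
\int_B\prod_{i=1}^{n-1}\frac{f(x+ty_i)}{f(x)}\,dy=\frac{G(t)}{(at)^{n-1}},
\]
and the right side tends to $|B|$ as $t\to0$. Fix a small $s>0$. Take $t=sx$ with $x\downarrow0$, and then $t=s(b-x)$ with $x\uparrow b$. We obtain
\[
\int_B\prod_i(1+sy_i)^{\beta}\,dy=|B|=\int_B\prod_i(1-sy_i)^{1/\beta}\,dy .
\]
The coefficients of $s^2$ give
\[
\beta\int_B\Big(\sum_iy_i\Big)^2dy=\int_B\sum_iy_i^2\,dy=\frac1\beta\int_B\Big(\sum_iy_i\Big)^2dy,
\]
so $\beta=1$. The coefficient of $s^{n-1}$ now gives $\int_B\prod_iy_i\,dy=0$. This is impossible, as the product has a constant sign on $B$.
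\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
By Theorem~\ref{th:cont}, we may assume that $F$ has an atom. Put $p_x=F(\{x\})$. Conditioning on $D=0$ shows that $X_{(k)}$ is carried by the atoms, with
\begin{equation}\label{eq:atoms}
\P(X_{(k)}=x)=Cp_x^n .
\end{equation}
Since $\P(X_{(k)}\in A)\ge F(A)^n$, the law $F$ is purely atomic.

\step{Case $k=1$.} At every atom, \eqref{eq:atoms} says $(1+u)^n-u^n=C$ for $u=\bar F(x)/p_x$. So $u$ is the same at all atoms, and it is positive by non-degeneracy. There is thus no largest atom. Only finitely many atoms lie below a given atom $x$, since each has mass at least $\bar F(x)/u$. The atoms therefore form a sequence $x_0<x_1<\cdots$ with geometric weights.

Let $d_*>0$ be the minimum of $D$ over the non-constant vectors in $\{0,1\}^n$. Suppose that $X_{(1)}=x_j$ and $D>0$. As $D$ is convex and symmetric, replacing the observations above $x_j$ by their average does not increase it. Hence $D\ge d_*(x_{j+1}-x_j)$, and equality has positive probability. By independence, this least positive value does not depend on $j$. So the atoms are equally spaced and $X$ is geometric. The case $k=n$ follows by reflection.

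\step{Case $1<k<n$.} If $n-1$ observations equal $x$, then $X_{(k)}=x$. So $Cp_x^n\ge np_x^{n-1}(1-p_x)$. The masses of the atoms are therefore bounded below, and $J$ is finite.

On the cube $[\min J,\max J]^n$, $D$ attains its maximum only at vertices. Indeed, $\hat\sigma_n^2$ is strictly convex in each coordinate. Also $n\hat\theta_n/2$ is the maximum of the linear forms $\sum_{i\in A}(X_i-\bar X_n)$ over nonempty proper subsets $A$, and none of these forms has a zero coefficient. Given that $D$ is maximal, $X_{(k)}$ thus takes at most two values. By independence, $J$ has two points.

Let $L$ be the number of observations at the lower point, and $z$ the ratio of the lower mass to the upper one. Then $D$ is a strictly increasing function of $L(n-L)$, and $X_{(k)}$ is the lower point exactly when $L\ge k$. Both values of $X_{(k)}$ must be possible when $D$ is maximal, which forces $n=2k-1$. The odds of the lower value are then $z$ given that $D$ is maximal, and $z^n$ given $D=0$. Hence $z=1$.
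\end{proof}

\subsection{Sample Quantile and MedianAD}

Let $n\ge3$ and, by reflection, $k\le(n+1)/2$. We abbreviate $\hat\nu_n,\hat\xi_n$ to $\nu,\xi$, so that $X_{(k)}\le\nu$, and put
\[
m=\lfloor n/2\rfloor,\qquad h=m+1,\qquad d=h-k+1 .
\]
Then $\xi$ is the average of the $h$-th smallest and the $h$-th largest of the deviations $|X_i-\nu|$. We use four facts.
\begin{itemize}
\item[(F1)] If $h$ observations lie in an interval of length $t$, then it contains $\nu$, and $\xi\le t$. If $\xi\le t$, then $h$ observations lie within $2t$ of $\nu$.
\item[(F2)] If $h$ deviations exceed $t$, or if $n$ is even and $m$ deviations exceed $2t$, then $\xi>t$.
\item[(F3)] $\xi\le X_{(n)}-\nu$, since the $h$ largest observations lie within this distance of $\nu$.
\item[(F4)] $h\xi\le\sum_i|X_i|$ and $d\xi\le\sum_{i\ge k}(X_{(i)}-X_{(k)})$.
\end{itemize}
To see (F4), note that any $l$ of the $h$ largest deviations sum to at least $l\xi$, provided $l\ge2$ when $n$ is even. The first bound follows because $\nu$ minimises $y\mapsto\sum_i|X_i-y|$. For the second, at least $d$ of these deviations belong to ranks $i\ge k$, and $d\ge2$ for even $n$. Moreover $y\mapsto\sum_{i\ge k}|X_{(i)}-y|$ is nonincreasing on $(-\infty,\nu]$.

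\subsubsection{The Tail Method}

\begin{lemma}\label{lem:tail}
Suppose that $X_{(k)}$ and $\xi$ are independent and $\P(\xi>0)>0$. Then $J$ is unbounded above. If $k\ge2$, then $k=2$, $n$ is even, $n\ge6$, and $J$ is bounded below.
\end{lemma}

\begin{proof}
Let $N=n-k+1$, so that $\bar F(x)^N\le\P(X_{(k)}>x)\le2^n\bar F(x)^N$. Define
\[
\lambda=\sup\{\theta\ge0:\E e^{\theta X}<\infty\},\qquad\rho=\sup\{\theta\ge0:\E e^{\theta\xi}<\infty\}.
\]

\step{Step 1: The right tail is not too light.} By (F3), $X_{(k)}>x$ and $\xi>t$ imply $X_{(n)}>x+t$. Hence $\bar F(x)^N\bar G(t)\lesssim\bar F(x)^{N-1}\bar F(x+t)$. Choosing $t_0>0$ with $\bar G(t_0)>0$, we find $c_0>0$ such that $\bar F(x+t_0)\ge c_0\bar F(x)$ for all $x$. So $J$ is unbounded above and $\lambda<\infty$. From now on $k\ge2$.

\step{Step 2: An upper bound for $\rho$.} Put $r(t)=\limsup_{x\to\infty}\bar F(x+t)/\bar F(x)$. For large $x$, let $x'$ be the first of $x-t_0,x-2t_0,\dots$ with $\bar F(x')\ge2\bar F(x)$. Then $\bar F(x')\le2\bar F(x)/c_0$ and $F((x',x])\ge\bar F(x)$, and $x'\to\infty$ with $x$.

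Suppose first that $n$ is odd or $k\ge3$. Place $k-1$ observations in $(-\infty,x'-2t]$, $n-h$ in $(x',x]$, and $d$ above $x+t$. Then $X_{(k)}$ and $\nu$ lie in $(x',x]$, and $\xi>t$ by (F2). By independence,
\[
\bar F(x')^N\bar G(t)\gtrsim F(x'-2t)^{k-1}\,\bar F(x)^{n-h}\,\bar F(x+t)^d .
\]
As $N=n-h+d$, letting $x\to\infty$ gives $\bar G(t)\gtrsim r(t)^d$.

If $n$ is even and $k=2$, place one observation in $(-\infty,x'-2t]$, $m$ in $(x',x]$, and $m-1$ above $x+2t$. The second part of (F2) gives $\bar G(t)\gtrsim r(2t)^{m-1}$ in the same way.

If $r(t)<e^{-\theta t}$ for some $t,\theta>0$, then $\lambda>\theta$. In both cases $r(t)\to0$ as $t\to\infty$, so $\lambda>0$. The same implication gives $r(t)\ge e^{-\lambda t}$. Consequently
\begin{equation}\label{eq:rho}
\rho\le(n-2)\lambda\quad\text{if $n$ is even and $k=2$},\qquad\rho\le d\lambda\quad\text{otherwise}.
\end{equation}

\step{Step 3: The left tail.} On $\{X_{(k)}>0\}$, (F4) gives $d\xi\le\sum_i\max(X_i,0)$. This event has positive probability and is independent of $\xi$. Hence $\rho\ge d\lambda$.

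Suppose that $k<h$ and that $J$ is unbounded below. Fix $C$ with $F([-C,C])>0$. Place $k$ observations in $(-\infty,x]$, $n-h$ in $[-C,C]$, and $d-1$ above $C+t$. For $x$ sufficiently negative we have $\xi>t$. Indeed, either $\nu\in[-C,C]$ and (F2) applies, or $n=2k$ and all deviations are at least $(-C-x)/2$. Since $\P(X_{(k)}\le x)\lesssim F(x)^k$, we obtain $\bar G(t)\gtrsim\bar F(C+t)^{d-1}$. This gives $\rho\le(d-1)\lambda$, a contradiction. So $J$ is bounded below when $k<h$.

If $k=h$, then $n=2k-1$. By reflection we may assume that $\lambda$ does not exceed the corresponding rate for $-X$.

\step{Step 4: Comparison.} In either case $\E e^{\theta|X|}<\infty$ for $\theta<\lambda$, and (F4) gives $\rho\ge h\lambda$. As $d<h$, this is compatible with \eqref{eq:rho} only if $n$ is even, $k=2$ and $n-2\ge h$. The last condition means $n\ge6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:medad}(b)]
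By Lemma~\ref{lem:tail}, independence forces $\xi=0$ almost surely. By (F1), this means that every vector in $J^n$ has $h$ equal coordinates. For non-degenerate $X$, that happens exactly when $n$ is odd and $J$ has two points.
\end{proof}

\subsubsection{The Local Method}

\begin{proof}[Proof of Theorem~\ref{th:medad}(a)]
By Lemma~\ref{lem:tail}, $J$ is unbounded above and two cases remain. Either $k=1$, or $k=2$, $n\ge6$ is even and, after a shift, $\min J=0$. In both cases $\nu$ is a function of the $n-k$ upper observations. Raising the $k$ lower ones, while keeping them below the others, cannot increase $\xi$.

\step{Step 1: A lower bound for $F$.} We show that, for every large $L$,
\begin{equation}\label{eq:lower}
x'-x\lesssim F(x')-F(x)\qquad\text{for }x<x'\text{ in }J\cap[-L,L],
\end{equation}
with a constant depending on $L$. Couple $\P_x$ and $\P_{x'}$ so that the $k$ lower points can only move up. Keep each upper point which exceeds $x'$ and redraw the others. Call the two MedianADs $\xi$ and $\xi'$. A redraw has probability $\lesssim F(x')-F(x)$, and without one $\xi'\le\xi$.

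Fix $L'$ with $F((L,L'])>0$. With probability bounded below, $h-k$ upper points lie in $(L,L']$ and the other $n-h$ exceed $3L'$. The $h$ lowest points are then the nearest to $\nu$. The MedianAD equals $\nu-X_{(1)}$ for odd $n$ and $\nu-(X_{(1)}+X_{(2)})/2$ for even $n$. So on this event $\xi\le2L'$ and $\xi-\xi'\ge(x'-x)/2$. Now \eqref{eq:lower} follows from $\E e^{-\xi'}=\E e^{-\xi}$. In particular, $J$ is an interval.

\step{Step 2: An upper bound for $G$.} We show that
\begin{equation}\label{eq:upper}
G(t)\lesssim t^{h-1}.
\end{equation}
By (F1), $G(t)\lesssim\Sigma_h(t)$. Applying (F1) under $\P_x$ also gives
\begin{equation}\label{eq:hazard}
G(t)\ge\big(F((x,x+t])/\bar F(x)\big)^{h-1},\qquad x\in J .
\end{equation}
So the cells contained in $(L,\infty)$ contribute at most $\bar F(L)G(t)$ to $\Sigma_h(t)$. Fix $L$ so large that this is at most $\Sigma_h(t)/2$ for all $t$.

Let $\xi^*\ge\xi$ be computed like $\xi$, but with the deviations of the $k$ lowest observations replaced by $\infty$. It depends only on the upper observations. Let $t<1$. If $h$ observations share a cell not contained in $(L,\infty)$ and the others exceed $L+6$, then $\xi\le t$. Also $\xi^*>t$, because no $h$ upper observations lie in an interval of length $4t$. Hence
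\begin{equation}\label{eq:share}
\P(\xi\le t<\xi^*)\ge\tfrac12\bar F(L+6)^{n-h}\,\Sigma_h(t)\gtrsim G(t).
\end{equation}

On the other hand, $\xi\le t<\xi^*$ forces $X_{(k)}$ to lie within $2t$ of $\nu$. Then $h-1$ other observations lie within $4t$ of $X_{(k)}$. Thus $\P_x(\xi\le t<\xi^*)=O(t^{h-1})$ at each interior point $x$ where $F'$ is finite, and these points are dense in $J$.

Suppose that $G(t)/t^{h-1}\to\infty$ along a sequence $t\to0$. Along it, on this dense set,
\[
\bar F(x)^{n-k}\,\P_x(\xi^*\le t)/G(t)\longrightarrow\bar F(x)^{n-k}.
\]
The numerator on the left is the $F^{\otimes(n-k)}$-measure of $\{\xi^*\le t\}\cap(x,\infty)^{n-k}$, so it is monotone in $x$. The limit is continuous. The convergence therefore holds throughout the interior of $J$, where consequently $\P_x(\xi\le t<\xi^*)/G(t)\to0$. These ratios are at most $1$, and dominated convergence contradicts \eqref{eq:share}. This proves \eqref{eq:upper}.

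\step{Step 3: The case $k=2$.} Under $\P_0$, two observations are at $0$. By (F1) and \eqref{eq:lower}, $G(t)\ge F(t)^{h-2}\gtrsim t^{h-2}$ for small $t$. This contradicts \eqref{eq:upper}.

\step{Step 4: A convolution equation for $k=1$.} By \eqref{eq:upper} and \eqref{eq:hazard}, $F$ has a density $f$ with $f/\bar F$ bounded. Put $M=n-h$. We claim that for any bounded density,
\begin{equation}\label{eq:ball}
\lim_{t\to0}\frac{\P(\xi\le t)}{t^{h-1}}=\kappa_n\int f^h\,\Pi(\bar F)\,dx,\qquad
\Pi(v)=\sum_{l=0}^M\binom Ml^2v^l(1-v)^{M-l},
\end{equation}
where $\kappa_n>0$ depends only on $n$.

For $0\le j\le M$, the block $X_{(j+1)},\dots,X_{(j+h)}$ contains the one or two middle observations. Let $D_j$ be its largest deviation if $n$ is odd, and the average of its two largest if $n$ is even. Then $\xi=\min_jD_j$. If two of the events $\{D_j\le t\}$ occur, then $h+1$ observations lie within $2t$ of $\nu$, which has probability $O(t^h)$. So we may add the probabilities of these events.

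The block has density
\[
\frac{n!}{j!(M-j)!}\,F(y_1)^j\,\bar F(y_h)^{M-j}\prod_{i=1}^hf(y_i),\qquad y_1<\dots<y_h .
\]
It has $M-j$ points below the middle and $j$ above. Given the middle gap (for even $n$), $D_j$ is a symmetric function of their $M$ deviations, and this function does not depend on $j$. Hence, in the $h-1$ spacings of the block, $\{D_j\le t\}$ has volume $\kappa t^{h-1}/(j!(M-j)!)$ with $\kappa>0$ independent of $j$. Continuity of translation in $L^h$ now gives \eqref{eq:ball}.

By independence, $\xi$ has cdf $G$ when we sample from $F(\,\cdot\mid X>x)$, for any $x$. Define the bounded function $\psi$ by $\psi(-\log\bar F(x))=(f(x)/\bar F(x))^{h-1}$. Applied to these conditional laws, \eqref{eq:ball} shows that
\begin{equation}\label{eq:conv}
\int_0^\infty\psi(z+y)w(y)\,dy\quad\text{is constant for }z>0,\qquad\text{where }w(y)=e^{-hy}\Pi(e^{-y}).
\end{equation}

\step{Step 5: Inversion.} Write $(s)_l=s(s+1)\cdots(s+l-1)$. By the beta integral, the Laplace transform of $w$ is
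\[
\hat w(\zeta)=\frac{M!\;p_M(\zeta+h)}{(\zeta+h)_{M+1}},\qquad p_M(s)=\sum_{l=0}^M\binom Ml\frac{(s)_l}{l!}={}_2F_1(-M,s;1;-1).
\]
Now $p_M(-x)$ is the Meixner polynomial of degree $M$, orthogonal for the weight $2^{-x}$ on $\{0,1,2,\dots\}$ \cite[Section 9.10]{Koekoek10}. Its zeros are real and positive, so those of $p_M$ are real and negative.

The rational function $1/((1+\zeta)\hat w(\zeta))$ is thus bounded at infinity, with all its poles on the negative half-line. By partial fractions it is the Laplace transform of a finite signed measure on $[0,\infty)$, whose convolution with $w$ is $e^{-y}$. Integrating \eqref{eq:conv} against this measure shows that $\int_0^\infty\psi(z+y)e^{-y}dy$ is constant. So $\psi$ is almost everywhere constant. By \eqref{eq:lower}, $f>0$ almost everywhere on $J$. Hence $f/\bar F$ is constant Lebesgue-almost everywhere on $J$, and $X$ is exponential.
\end{proof}

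\subsection{Location-Scale Quantile}

\begin{proof}[Proof of Theorem~\ref{th:ls}]
By reflection, let $c>0$, and write $Q=Q_c$. There is $C_0$ with $|X_i-Q|\le C_0D$ for all $i$. By independence, for every interval $I$,
\begin{equation}\label{eq:window}
\P(Q\in I)\,G(t)\le F(I+[-C_0t,C_0t])^n .
\end{equation}
With \eqref{eq:small}, this shows that the support of $Q$ is contained in $J$. As $Q$ is continuous and $Q(x\one)=x$, its support equals $J$, and $Q(J^n)\subset J$.

Let $X'=(X_2,\dots,X_n)$ have mean $\bar X'$. Put $\Delta=X_1-\bar X'$ and $V=\frac1{n-1}\sum_{i\ge2}(X_i-\bar X')^2$. Then
\begin{equation}\label{eq:Q}
Q=\bar X'+\Delta/n+c\sqrt{V+\Delta^2/n}.
\end{equation}

\step{Step 1: $J$ is bounded above.} Suppose not, so that $\Lambda=-\log\bar F$ is finite everywhere. By \eqref{eq:Q}, $Q\ge bX_1+(1-b)\bar X'$ for some $b\in(1/n,1)$. Thus $\P(Q>y+bs)\ge\bar F(y+s)\bar F(y)^{n-1}$. Fix $\beta\in(1/n,b)$ and put $\varepsilon=(b-\beta)/C_0$. By \eqref{eq:window},
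\begin{equation}\label{eq:sub}
n\Lambda(y+\beta s)\le\Lambda(y+s)+(n-1)\Lambda(y)-\log G(\varepsilon s),\qquad s>0 .
\end{equation}
For $y=0$ and $s\ge1$ this gives $\Lambda(s)\ge n\Lambda(\beta s)-C$. Since $\Lambda\to\infty$ and $n\beta>1$, iteration yields $\limsup_{s\to\infty}\Lambda(s)/s=\infty$.

We now show that $\Lambda$ grows at most linearly. Let $Z=1-\beta$ with probability $1/n$ and $Z=-\beta$ otherwise, and put $\eta=-\E Z/2>0$. By \eqref{eq:sub} and \eqref{eq:small}, there is $A>0$ such that
\[
\Lambda(x)\le\E\Lambda(x+sZ)+A/s,\qquad x\in\R,\ 0<s\le1 .
\]
Choose $\delta\in(0,1)$ with $\E(1-\sigma Z)^{-1}\le1-\eta\sigma$ for $0\le\sigma\le\delta$, and put $K=(A+1)/(\eta\delta^2)$. For $L\ge1$, define on $[-1,L)$
\[
g(x)=\Lambda(x)-K\Big(x+\frac1{L-x}\Big).
\]
This function is bounded above. For $0\le x<L$, take $R=L-x$ and $s=\delta\min(1,R)$. Then $x+sZ\in[-1,L)$ and $s(1+R^{-2})\ge\delta^2/s$. Hence
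\[
g(x)\le\E g(x+sZ)+A/s-K\eta s(1+R^{-2})\le\sup g-1 .
\]
So the supremum of $g$ equals its supremum over $[-1,0)$, which is at most $\Lambda(0)+K$. At $x=L-1$ we get $\Lambda(L-1)\le\Lambda(0)+K(L+1)$. As $K$ does not depend on $L$, this is a contradiction. We may therefore assume $\max J=0$.

\step{Step 2: $c=n^{-1/2}$.} For $y<0$ in $J$ we have $y/n+c|y|/\sqrt n=Q(y,0,\dots,0)\le0$. So $c\le n^{-1/2}$.

By \eqref{eq:Q}, $Q_{n^{-1/2}}$ is nondecreasing and $(2/n)$-Lipschitz in each coordinate. It is strictly increasing in a coordinate when the others are not all equal. In particular $Q_{n^{-1/2}}\le0$ on $J^n$, so that $Q\le-(n^{-1/2}-c)\hat\sigma_n$. If $c<n^{-1/2}$, then $D\lesssim t$ on $\{Q>-t\}$, an event of positive probability for every $t>0$. Independence would give $D=0$ almost surely. Hence $c=n^{-1/2}$.

If $n=2$, then $Q=X_{(2)}$ and $D$ is a multiple of $\hat\sigma_2$, so Theorem~\ref{th:all} finishes the proof. We assume $n\ge3$ and derive a contradiction.

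\step{Step 3: Regularity.} We have $Q(y,z,\dots,z)=z+\frac2n(y-z)_+$, which lies strictly between $z$ and $y$ when $z<y$. So $J$ has no gap. Fix $[a,a']$, with $a<a'$, in the interior of $J$. For $x\in[a,a']$ put
\[
\pi(x)=\P\big(Q(a,X')<x<Q(a',X')\big).
\]
Take $y\in(a,a')$ close to $x$, and a small non-constant $v\in\R^{n-1}$. The map $z\mapsto Q(y,z\one+v)$ is uniformly close to the strictly increasing map $z\mapsto z+\frac2n(x-z)_+$. So it takes the value $x$ at some $z$ with $z\one+v\in J^{n-1}$. Strict monotonicity in the first coordinate gives $\pi(x)>0$. Being lower semicontinuous, $\pi$ is bounded away from $0$ on $[a,a']$.

Put $\ell(t)=\inf_{y\in[a,a']}F([y-t,y+t])$, so that $0<\ell(t)\lesssim t$. On the event defining $\pi(x)$ there is $y\in[a,a']$ with $Q(y,X')=x$. If also $|X_1-y|\le3t/2$, then $|Q-x|\le t$. Thus $\P(|Q-x|\le t)\gtrsim\ell(3t/2)$. Insert this in \eqref{eq:window} and take the infimum over $x$:
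\[
\ell(3t/2)\,G\big(t/(2C_0)\big)\lesssim\ell(3t/2)^n .
\]
Together with \eqref{eq:small}, this gives, for small $t$,
\begin{equation}\label{eq:reg}
G(t)\lesssim t^{n-1},\qquad\Sigma_n(t)\lesssim t^{n-1},\qquad\ell(t)\gtrsim t .
\end{equation}
By the second bound, the histograms $\sum_IF(I)1_I/t$ are bounded in $L^n$. So $F$ has a density $f\in L^n$. By the third, $f$ is locally bounded away from $0$ in the interior of $J$, and $\log f$ is locally integrable there.

\step{Step 4: The density is nondecreasing.} For $z\in\R^{n-1}$ put $u(z)=(z,0)-Q(z,0)\one$. The change of variables $(q,z)\mapsto q\one+u(z)$ preserves Lebesgue measure. Let $U$ be the image under $u$ of a uniform point of $\{z:D(z,0)\le1\}$. For every $t>0$, independence shows that $Q$ has a density proportional to
\[
g_t(q)=\E\prod_{i=1}^nf(q+tU_i).
\]
This is the analogue of Anosov's equation. As $t\to0$, $g_t\to f^n$ in $L^1$, so each $g_t$ is a multiple of $f^n$. By H\"older's inequality $\int g_t\le\int f^n$, and hence $g_t\le f^n$ almost everywhere. Jensen's inequality gives
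\[
\E\sum_i\big(\log f(q+tU_i)-\log f(q)\big)\le0 .
\]
Integrate against a smooth $\varphi\ge0$ with compact support in the interior of $J$, divide by $t$, and let $t\to0$. We find $-\E\big[\sum_iU_i\big]\int\varphi'\log f\le0$. Since $Q(U)=0$, we have $\sum_iU_i=-nc\,\hat\sigma_n(U)<0$ almost surely. So $\int\varphi'\log f\le0$, and $f$ has a nondecreasing version on $(-\infty,0)$.

\step{Step 5: The endpoint.} It follows that $H(t)=F([-t,0])$ is concave, and $H(t)\gtrsim t$ for $t\le1$. By strict monotonicity, $\gamma=-Q(-1,-1,0,\dots,0)>0$. Moreover $Q\le\gamma X_{(2)}$ on $J^n$. If all observations lie in $[-t,0]$, then $Q\ge-t$ and $D\le C_1t$. Therefore
\[
H(t)^n\le\P(Q\ge-t)\,G(C_1t)\le nH(t/\gamma)^{n-1}G(C_1t)\lesssim H(t)^{n-1}G(C_1t).
\]
Thus $G(C_1t)\gtrsim t$ for small $t$. Since $n\ge3$, this contradicts \eqref{eq:reg}.
\end{proof}

\end{document}
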